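\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\ND}{\mathrm{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DK}{\mathcal{D}_K}
\newcommand{\rad}{\operatorname{rad}}

\title{Confidence in Causal Discovery with Arbitrary Causal Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence set for a causal effect should reflect that the causal graph was learned from data. Such sets are available for linear models with homoscedastic Gaussian errors. We show that neither linearity nor Gaussianity is needed. We consider additive noise models with an unknown graph, arbitrary measurable mechanisms and arbitrary error distributions of equal variance, subject only to a bound on fourth moments. For this class we construct a confidence set for the total causal effect that is valid at every sample size and shrinks to the true effect in every model. Its length is of order $n^{-1/2}$ when the mechanisms are fitted by uniformly Lipschitz functions at rate $n^{-1/4}$, but its coverage does not depend on the quality of any fit. Without homoscedasticity no such set exists, even for a known causal ordering and Gaussian errors. For homoscedastic Gaussian errors we also determine the optimal worst-case length, up to constants, as a function of the sample size, the dimension and the accuracy of the fit.
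\end{abstract}

\section{Introduction}\label{sec:intro}

Observational data can reveal the effect of an intervention only under assumptions on how they were generated. One much studied assumption is that all errors in a structural causal model have the same variance. It identifies the causal graph in linear models \citep{PB14,CDW19} and also in nonlinear ones \citep{GDA20}. Identifiability does not by itself yield confidence statements, however. An effect may be consistently estimable although no uniformly valid confidence set for it shrinks \citep{RSSW03}.

\citet{SFHD21} gave confidence sets that account for an uncertain graph in bivariate linear models with homoscedastic Gaussian errors, and \citet{SD23,SD24} extended them to any number of variables. These guarantees rest on the parametric model, and two of the bivariate methods returned empty sets on real data. Other work obtains asymptotic coverage by resampling the discovery step \citep{CGM26}, or targets a parameter of the selected graph \citep{GZWJ25}. \citet{Zhao26} studies the length of uniformly valid intervals in linear Gaussian models and finds the order $n^{-1/4}$ in a four-variable model with unit error variances. Closest to our setting, \citet{WKD26} construct confidence sets for causal orderings in nonlinear additive noise models. Their guarantee is asymptotic and requires that a sieve approximate the mechanisms sufficiently well. Conditions of this type appear even when the graph is known. Double machine learning assumes rates of convergence for its regression estimates \citep{DML18}, and such rates can sometimes be refuted by data but cannot in general be confirmed \citep{RR97,LMR20,SP20}.

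This article shows that under homoscedasticity they can be confirmed, even when the graph is unknown. We start from the comparison of variances that underlies the method \texttt{LRT1} of \citet{SFHD21}. The smallest marginal variance equals the error variance, so the prediction error of the true mechanisms can be estimated without estimating any of them. We prove that a fitted model that nearly attains this error in every equation has nearly recovered the structural errors, even if it was fitted in a wrong ordering. Theorem~\ref{thm:main} turns this into confidence sets for the total effect and for the causal orderings. They are valid in finite samples for all measurable mechanisms, without faithfulness or lower bounds on edge strengths. They are consistent in every model, and the set for the effect attains the parametric rate under the rate condition of double machine learning, provided that the fits are uniformly Lipschitz. Section~\ref{sec:high} gives matching upper and lower bounds on the worst-case length for Gaussian errors.

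\section{Background}\label{sec:background}

In this section we fix the model and the target of inference. We then explain why unrestricted mechanisms ordinarily preclude confidence statements, and what homoscedasticity adds. Throughout, $|\cdot|$ is the Euclidean norm and $\|V\|=(\E|V|^2)^{1/2}$.

\subsection{Structural Equation Models}

We observe $n\ge2$ independent copies of a vector $X=(X_1,\dots,X_d)$ that solves
\begin{equation}\label{eq:sem}
X_k=f_k(X)+\epsilon_k,\qquad k=1,\dots,d.
\end{equation}
Each \emph{mechanism} $f_k$ is a Borel function of the parents of $k$ in an unknown directed acyclic graph (DAG). The errors are independent and have mean zero. We assume that
\begin{equation}\label{eq:class}
\V[\epsilon_k]=\sigma^2,\qquad \E[X_k^4]\le M^4,\qquad k=1,\dots,d,
\end{equation}
where $\sigma>0$ is unknown and $M$ is known. The moment bound ensures that variances can be estimated uniformly. Let $\PP$ be the class of all such models. Their errors may be discrete and may have different distributions. We write $X=\Phi(\epsilon)$ for the solution of \eqref{eq:sem} and fix a topological ordering $\prec$ of the DAG.

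An ordering $\pi$ of the variables is \emph{causal} if each $f_k(X)$ is almost surely a function of the variables that precede $k$ in $\pi$. Every topological ordering is causal. If $A$ is an initial segment of a causal ordering, then by induction $X_A$ and $\epsilon_A$ are almost surely functions of each other.

\subsection{Total Causal Effect}

Fix $i\ne j$. Let $m(a)$ be the mean of $X_j$ under the intervention that replaces the $i$th equation by $X_i=f_i(X)+a$. Our target is the least squares slope of this response curve under the distribution of $\epsilon_i$, that is,
\[
\theta=\mathcal{C}(i\to j):=\frac{\E[\epsilon_i\,m(\epsilon_i)]}{\V[\epsilon_i]}=\frac{\E[\epsilon_iX_j]}{\V[\epsilon_i]}.
\]
It vanishes if there is no directed path from $i$ to $j$. In a linear model with coefficient matrix $B$ it equals $(I-B)^{-1}_{ji}$, the total effect studied by \citet{SFHD21}. In general it is the estimand of \citet{VD22}, adjusted for the unknown parents of $i$. In $\PP$ we have $\sigma\le M$ and $|\theta|\le M/\sigma$.

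A confidence set $C$ is \emph{honest} over a class of models if it contains $\theta$ with probability at least $1-\alpha$ in each of them. We measure its accuracy by $\rad(C)=\sup_{\psi\in C}|\psi-\theta|$, with $\rad(\emptyset)=0$. The diameter of $C$ is at most $2\rad(C)$.

\subsection{Rough Mechanisms}\label{sec:rough}

A rapidly varying function of an observed variable can imitate a hidden confounder. The next lemma is a version of the device behind the impossibility results of \citet{RR97} and \citet{SP20}. Let $Q$ be the distribution of the solution of
\begin{equation}\label{eq:latent}
X_1=\epsilon_1,\qquad X_k=\sum_{l\ge2}\beta_{kl}X_l+U_k+\epsilon_k,\quad k\ge2.
\end{equation}
Here $B=[\beta_{kl}]$ is supported on a DAG, the errors are independent centered Gaussians with positive variances, and $U$ is a centered Gaussian vector independent of the errors.

\begin{lemma}\label{lem:mix}
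Suppose that $\E_Q[X_k^4]<M^4$ for all $k$, and let $\tau>0$. Then $Q^n$ is within total variation distance $\tau$ of a mixture of distributions $P^n$ of the following kind. Each $P$ arises from \eqref{eq:latent} by replacing every $U_k$ by a step function $a_k(X_1)$, and it satisfies $\E_P[X_k^4]\le M^4$ and $\|a_k(X_1)\|^2\le\|U_k\|^2+\tau$.
\end{lemma}

\begin{proof}
Cut $\R$ into $N$ intervals of equal probability under the law of $X_1$. Let the function $a=(a_2,\dots,a_d)$ take on these intervals $N$ independent values distributed as $U$. A sample generated with this random function can be coupled with a sample from $Q$ so that they agree unless two values of $X_1$ share an interval. This happens with probability at most $n^2/N$. Given $a$, the moments in the statement are, for $k\ge2$, averages of $N$ independent and identically distributed terms with means $\E_Q[X_k^4]$ and $\|U_k\|^2$. The stated bounds therefore hold with probability tending to one as $N\to\infty$, and we condition on this event.
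\end{proof}

For $i,j\ge2$, all these $P$ have the effect $(I-B)^{-1}_{ji}$. Letting $\tau\to0$, we see that a set $C$ that is honest for them satisfies
\begin{equation}\label{eq:transfer}
Q^n\big((I-B)^{-1}_{ji}\in C\big)\ge1-\alpha.
\end{equation}
For example, let $d=3$, $M=2$, $Q=\ND(0,I_3)$ and $\psi\in\R$. The vector $(X_2,X_3-\psi X_2)$ has a positive definite covariance matrix. It is thus distributed as $(U_2+\epsilon_2,U_3+\epsilon_3)$ for errors of small enough variance, and $Q$ has the form \eqref{eq:latent} with $\beta_{32}=\psi$. Hence, if unequal error variances are allowed, an honest set for $\mathcal{C}(2\to3)$ contains any given real number with probability at least $1-\alpha$ under $Q$. This holds for every $n$, with a known ordering and Gaussian errors.

\subsection{Candidate Models}

In $\PP$ we have $\V[X_k]=\V[f_k(X)]+\sigma^2$, and the first term vanishes at a source of the DAG. Therefore
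\begin{equation}\label{eq:floor}
\sigma^2=\min_k\V[X_k].
\end{equation}
We use this value to assess fitted models. A \emph{candidate} $g$ consists of an ordering and Borel functions $g_1,\dots,g_d$, where $g_k$ depends only on the variables that precede $k$ in that ordering. We define
\[
\eta_k=X_k-g_k(X),\qquad v_k=\eta_k-\epsilon_k=f_k(X)-g_k(X),\qquad e_k=\|v_k\|,\qquad r_k=\E[\eta_k^2]-\sigma^2.
\]
The excess risks $r_k$ can be estimated, by \eqref{eq:floor}. What we need are the errors $e_k$. The two are related by
\begin{equation}\label{eq:risk}
r_k=e_k^2+2\E[\epsilon_kv_k].
\end{equation}
If the ordering of $g$ is causal, the cross term vanishes and $r_k=e_k^2$. This is the identity that yields confidence balls in regression with known noise level \citep{Li89,RV06}. In any other ordering $g_k$ may use descendants of $k$, and then $r_k$ can be zero or negative while $e_k$ is large. Our main task is to control the cross term.

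\section{Arbitrary Error Distributions}\label{sec:general}

We now construct confidence sets that are honest over all of $\PP$. The candidates in this section are Lipschitz, which restricts the method and not the model. Let $L_k$ be the Lipschitz constant of $g_k$ and $\Lambda=\prod_k(1+L_k)$. The \emph{size} of $g$ is $\max_k(L_k+|g_k(0)|)$.

When a single candidate is discussed, we label the variables so that its ordering is $1,\dots,d$, and we write $X_{<k}=(X_1,\dots,X_{k-1})$. Let $\Psi(z)$ be the solution of the equations $x_k=g_k(x)+z_k$, so that $X=\Psi(\eta)$. For random vectors $z$ and $z'$, the sums $N_k=\sum_{l\le k}\|\Psi(z)_l-\Psi(z')_l\|$ satisfy
\begin{equation}\label{eq:lip}
N_k\le(1+L_k)N_{k-1}+\|z_k-z'_k\|,\qquad\text{and hence}\qquad N_k\le\Lambda\sum_{l\le k}\|z_l-z_l'\|.
\end{equation}

\subsection{Recovering the Errors}

We give three bounds on $e_k$, none of which assumes that the ordering of $g$ is causal. The first applies to all Lipschitz candidates but loses a square root at each variable. The other two avoid this loss.

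The third bound involves a constant $K\ge2$ chosen by the analyst. We call $g$ \emph{$K$-smooth} if all $g_k$ and all gradients $\nabla g_k$ are $K$-Lipschitz. Let $\DK$ be the set of densities $p$ that vanish outside $[-K,K]$ and for which $\sqrt p$ is absolutely continuous on $\R$ with $\int\{(\sqrt p)'\}^2\le K^2$. With $W_2$ the quadratic Wasserstein distance, put
\[
\omega_k=\inf_{p\in\DK}W_2(\text{law of }\eta_k,\;p).
\]
This quantity concerns the observable residuals. The true errors need not have densities.

\begin{proposition}\label{prop:errors}
Consider a model in $\PP$, a Lipschitz candidate $g$ and numbers $\bar r_k\ge\max(r_k,0)$.

(a) We have $e_k\le b_k$, where $\Delta_0=0$ and
\[
b_k=(\bar r_k+2ML_k\Delta_{k-1})^{1/2},\qquad \Delta_k=(1+L_k)\Delta_{k-1}+b_k.
\]

(b) If all $g_k$ are affine, then $e_k^2\le4\sum_l\bar r_l$.

(c) If $g$ is $K$-smooth, then $e_k^2\le c(d,K)\max_l(\bar r_l+\omega_l^2)$ for a constant $c(d,K)$.
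\end{proposition}

\begin{proof}
Let $Z=\Psi(\epsilon)$. Then $g_k(Z)$ is a function of $\epsilon_{<k}$, so both $g_k(Z)$ and $f_k(X)$ are independent of $\epsilon_k$. For every centered square-integrable function $\zeta$ of $\epsilon_k$, it follows that
\begin{equation}\label{eq:cross}
|\E[\zeta v_k]|=\big|\E[\zeta\{g_k(Z)-g_k(X)\}]\big|\le L_k\|\zeta\|\,\|X_{<k}-Z_{<k}\|.
\end{equation}

\emph{Part (a).} If $e_l\le b_l$ for $l<k$, then $\|X_{<k}-Z_{<k}\|\le\Delta_{k-1}$ by \eqref{eq:lip}. Now \eqref{eq:risk} and \eqref{eq:cross} with $\zeta=\epsilon_k$ give $e_k\le b_k$.

\emph{Part (b).} We adapt a determinant argument of \citet{LB14}. The matrix $T=\E[X\epsilon^T]/\sigma^2$ is unit triangular with respect to $\prec$, so its principal minors equal one. The matrix $\E[\eta\epsilon^T]/\sigma^2$ is $T$ multiplied from the left by a unit lower triangular matrix, so its leading principal minors equal one. Put
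\[
V=\big(\eta_1,\dots,\eta_{k-1},\tfrac12(\eta_k+\epsilon_k)\big)^T,\qquad J=\E[V(\epsilon_1,\dots,\epsilon_k)]/\sigma^2.
\]
By linearity in the last row, $\det J$ is the average of the leading minors of orders $k$ and $k-1$, which is one. Bessel's inequality and the inequality of arithmetic and geometric means give $\|V\|^2\ge\sigma^2\operatorname{tr}(JJ^T)\ge k\sigma^2$. On the other hand,
\begin{equation}\label{eq:mid}
\big\{\tfrac12(\eta_k+\epsilon_k)\big\}^2=\tfrac12(\eta_k^2+\epsilon_k^2)-\tfrac14v_k^2,
\end{equation}
so $\|V\|^2=k\sigma^2+\sum_{l<k}r_l+r_k/2-e_k^2/4$. Thus $e_k^2\le4\sum_{l<k}r_l+2r_k$.

\emph{Part (c).} Fix $\rho>0$ with $\rho^2>\max_l(\bar r_l+\omega_l^2)$. We show that $e_k\le c\rho$, where $c$ denotes constants that depend only on $d$ and $K$. We first pass to a model with smooth errors and then exchange its mechanisms for those of $g$, one at a time.

Choose $p_k\in\DK$ within distance $\rho$ of the law of $\eta_k$, and let $\xi_k\sim p_k$ be independent. The quantile coupling is optimal on the line, and $p_k$ has no atoms. We may therefore realize the errors as $\epsilon_k=T_k(\xi_k)$, for Borel functions $T_k:\R\to\R$, in such a way that $w=\xi-\epsilon$ satisfies
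\begin{equation}\label{eq:w}
\|w_k\|\le e_k+\rho.
\end{equation}
Let $\tilde X=X+w$, so that $\tilde X_k=f_k(X)+\xi_k$. Proceeding along $\prec$, we recover $\xi_k=\tilde X_k-f_k(X)$ and $X_k=f_k(X)+T_k(\xi_k)$ from $\tilde X$. Hence $f_k(X)=\tilde f_k(\tilde X)$ for a Borel function $\tilde f_k$ of the variables $l\prec k$. Put $\tilde v_k=\tilde f_k-g_k$, evaluated at $\tilde X$ when no argument is shown. Then
\begin{equation}\label{eq:vt}
v_k-\tilde v_k=g_k(X+w)-g_k(X),\qquad \|\tilde v_k\|\le e_k+K\|w_{<k}\|.
\end{equation}

For $k=0,\dots,d$, define
\[
H_k(x)=\prod_{l\le k}p_l\big(x_l-g_l(x)\big)\prod_{l>k}p_l\big(x_l-\tilde f_l(x)\big),\qquad h_k^2=\int\big(\sqrt{H_k}-\sqrt{H_0}\big)^2.
\]
The function $H_0$ is the density of $\tilde X$. Let $\pi_k$ be the ordering that begins with $1,\dots,k-1$ and lists the remaining variables according to $\prec$. Both $H_{k-1}$ and $H_k$ are products of conditional densities along $\pi_k$. They are thus probability densities, and they differ only in the $k$th factor. Moreover, $\tilde v_k(x)$ depends only on variables that precede $k$ in $\pi_k$. Integrating out the variables from the end of $\pi_k$ back to $k$ gives $\int(\sqrt{H_k}-\sqrt{H_{k-1}})^2=\int\ell^2H_{k-1}$, where
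\[
\ell(x)^2=\int\Big(\sqrt{p_k(t+\tilde v_k(x))}-\sqrt{p_k(t)}\Big)^2dt\le\min\{4,\,K^2\tilde v_k(x)^2\}.
\]
For any bounded function $\varphi$, the triangle inequality yields
\begin{equation}\label{eq:change}
\Big(\int\varphi^2H_{k-1}\Big)^{1/2}\le\|\varphi(\tilde X)\|+h_{k-1}\sup|\varphi|.
\end{equation}
Taking $\varphi=\ell$ and using the triangle inequality once more, we obtain
\begin{equation}\label{eq:h}
h_k\le3h_{k-1}+K\|\tilde v_k\|.
\end{equation}

Now suppose that $e_l\le c\rho$ for all $l<k$. By \eqref{eq:lip}, \eqref{eq:w}, \eqref{eq:vt} and \eqref{eq:h},
\[
\|X_{<k}-Z_{<k}\|+\|w_{<k}\|+h_{k-1}\le c\rho,\qquad \|\tilde v_k\|\le e_k+c\rho.
\]
Let $\zeta$ be obtained by clipping $\epsilon_k$ to $[-K,K]$ and centering. Then $|\zeta|\le2K$. Since $|\xi_k|\le K$, we also have $\|\epsilon_k-\zeta\|\le\|w_k\|\le e_k+\rho$. We bound the three terms of
\[
\E[\epsilon_kv_k]=\E[(\epsilon_k-\zeta)v_k]+\E[\zeta(v_k-\tilde v_k)]+\E[\zeta\tilde v_k]
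\]
in absolute value. The first is at most $c\rho(e_k+\rho)$ by \eqref{eq:cross}.

For the second, $K$-smoothness and \eqref{eq:vt} give
\[
\big|v_k-\tilde v_k-\nabla g_k(Z)\cdot w\big|\le K|w_{<k}|\big(|X_{<k}-Z_{<k}|+|w_{<k}|\big).
\]
The variable $\nabla g_k(Z)\cdot w$ is a function of $\xi_{<k}$ and hence independent of $\zeta$. The second term is therefore at most $c\rho^2$.

In the third term, the event $\{|\tilde v_k|>16K\}$ contributes at most $\|\tilde v_k\|^2/8\le e_k^2/4+c\rho^2$. The remainder is the mean of $\varphi(\tilde X)=\zeta\tilde v_k\mathbf{1}\{|\tilde v_k|\le16K\}$, where we view $\zeta$ as a function of $\xi_k=\tilde X_k-\tilde f_k(\tilde X)$. Under $H_{k-1}$, the variable $x_k-\tilde f_k(x)$ has density $p_k$ and is independent of the variables before $k$ in $\pi_k$. Thus $\int\varphi H_{k-1}=0$. The Cauchy--Schwarz inequality and \eqref{eq:change} now give
\[
\big|\E[\varphi(\tilde X)]\big|=\Big|\int\varphi\,(H_0-H_{k-1})\Big|\le h_{k-1}\big(4K\|\tilde v_k\|+32K^2h_{k-1}\big)\le c\rho(e_k+\rho).
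\]
Inserting the three bounds in \eqref{eq:risk}, we find $e_k^2\le\rho^2+e_k^2/2+c\rho(e_k+\rho)$. As $e_k$ is finite, this implies $e_k\le c\rho$ and completes the induction.
\end{proof}

Proposition~\ref{prop:errors} locates the effect without reference to the true ordering. Indeed, $\Gamma(g):=\E[\eta_iX_j]$ satisfies
\begin{equation}\label{eq:first}
|\Gamma(g)-\sigma^2\theta|=|\E[v_iX_j]|\le Me_i.
\end{equation}

\subsection{Exchanging Residuals}

The error in \eqref{eq:first} is of first order in $e_i$. To reach the parametric rate we need a test of orderings and an estimate with second order error. Both come from exchanging residuals between two observations, as inputs are exchanged in the sensitivity analysis of \citet{Sobol01}.

Let $(X',\epsilon',\eta')$ be an independent copy of $(X,\epsilon,\eta)$. For a set $A$ of variables, let $\epsilon^A$ agree with $\epsilon$ on $A$ and with $\epsilon'$ elsewhere, and define $\eta^A$ likewise. With $S$ the set of variables that precede $i$ in the ordering of $g$, put
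\[
D_A=\|X_A-\Phi(\epsilon^A)_A\|,\qquad D_A(g)=\|X_A-\Psi(\eta^A)_A\|,\qquad \Gamma^*(g)=\E\big[\eta_i\{X_j-\Psi(\eta^S)_j\}\big].
\]
The quantities $D_A(g)^2$ and $\Gamma^*(g)$ are means of known functions of $(X,X')$.

\begin{proposition}\label{prop:swap}
Consider the setting of Proposition~\ref{prop:errors}.

(a) An ordering is causal if and only if $D_A=0$ for all its initial segments $A$.

(b) For every set $A$ we have $|D_A(g)-D_A|\le2\Delta_d$.

(c) If the ordering of $g$ is causal, then $|\Gamma^*(g)-\sigma^2\theta|\le2d\Lambda\sum_kr_k$.
\end{proposition}

\begin{proof}
\emph{Part (a).} We have $D_A^2=2\sum_{k\in A}\E\V[X_k\mid\epsilon_A]$. So $D_A=0$ if and only if $X_A$ is almost surely a function of $\epsilon_A$, which holds for initial segments of a causal ordering. For the converse, let $A$ be the set of predecessors of $k$, and assume inductively that $\epsilon_A$ is a function of $X_A$. Since $D_{A\cup\{k\}}=0$, the variable $f_k(X)=X_k-\epsilon_k$ is a function of $(\epsilon_A,\epsilon_k)$. It also equals its conditional mean given all errors other than $\epsilon_k$. By independence it is a function of $\epsilon_A$, and hence of $X_A$. Then $\epsilon_k$ is a function of $X_{A\cup\{k\}}$, and the induction continues.

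\emph{Part (b).} By \eqref{eq:lip} and Proposition~\ref{prop:errors}(a), $\|\Psi(\eta^A)-\Psi(\epsilon^A)\|\le\Delta_d$. Since $\epsilon^A$ is distributed as $\epsilon$ and $\Phi(\epsilon)=\Psi(\eta)$, we also have $\|\Psi(\epsilon^A)-\Phi(\epsilon^A)\|=\|\Psi(\epsilon)-\Psi(\eta)\|\le\Delta_d$.

\emph{Part (c).} Here $\eta_S$ and $v_i$ are functions of $\epsilon_S$. In particular, $\eta^S$ is independent of $\epsilon_i$, so that
\[
\Gamma^*(g)-\sigma^2\theta=\E\big[v_i\{\Psi(\eta_S,\eta_{S^c})_j-\Psi(\eta_S,\eta'_{S^c})_j\}\big].
\]
If we replace $\eta_{S^c}$ and $\eta'_{S^c}$ by $\epsilon_{S^c}$ and $\epsilon'_{S^c}$, the mean becomes zero, because these two vectors have the same law given $\epsilon_S$. By \eqref{eq:lip}, the replacement changes the mean by at most $2\Lambda e_i\sum_ke_k\le2d\Lambda\sum_ke_k^2$. Finally, $e_k^2=r_k$.
\end{proof}

\subsection{Inversion of Tests}

Our tests use a countable list of Lipschitz candidates, with positive weights $\nu(g)$ that sum to one. The list has two parts.

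\emph{Fitted candidates.} For each ordering $\pi$ we include one candidate $\hat g^\pi$, of weight $1/(2\,d!)$, fitted by any method on an independent training sample. All coverage statements hold conditionally on that sample.

\emph{Fixed candidates.} For each number of arguments, fix a countable set of Lipschitz functions that is uniformly dense in the continuous functions of compact support. For no arguments, take the rational constants. These sets are dense in $L^2$ of every probability measure. We include all candidates formed from them, with weights that do not depend on $n$.

For each candidate we estimate $\sigma^2$, $\Gamma(g)$, $\Gamma^*(g)$ and all $r_k$, $\omega_k^2$ and $D_A(g)^2$, and we mark the estimates by hats. The estimate $\hat\sigma^2$ is the smallest sample variance, with divisor $n$. Means of functions of $X$ or of $(X,X')$ are estimated by averaging over observations or over disjoint pairs of observations. The estimate $\hat\omega_k$ is computed from the empirical law of $\eta_k$.

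The expected sum of the absolute errors of these estimates is at most $\kappa(g)/\sqrt n$ throughout $\PP$, where $\kappa(g)$ depends only on $d$, $M$, $K$ and, increasingly, on the size of $g$. For variances and means this follows from \eqref{eq:class}, because the functions involved are bounded by a multiple of $1+|X|^2+|X'|^2$. For $\omega_k^2$, let $F$ and $\hat F$ be the true and empirical distribution functions of $\eta_k$, and let $F_p$ be the distribution function of $p\in\DK$. Expanding $W_2^2=\int_0^1(F^{-1}-F_p^{-1})^2$ and using $|F_p^{-1}|\le K$, we get
\[
|\hat\omega_k^2-\omega_k^2|\le\Big|\int x^2\,d(\hat F-F)\Big|+2K\int|\hat F-F|\,dx.
\]
The last integral has mean at most $n^{-1/2}\int\sqrt{F(1-F)}\,dx\le4(\E[\eta_k^4])^{1/4}n^{-1/2}$.

Put $t_g=\kappa(g)/(\alpha\nu(g)\sqrt n)$ and $\bar r_k=(\hat r_k+t_g)_+$. Let $\Delta(g)$ be the resulting value of $\Delta_d$. Let $\bar e(g)$ be the smallest bound on $e_i$ that Proposition~\ref{prop:errors} provides for $g$, with $\omega_k^2$ replaced by $\hat\omega_k^2+t_g$. Our confidence set for orderings is
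\[
\hat\Pi=\big\{\pi:\ \hat D_A(g)^2\le4\Delta(g)^2+t_g\text{ for all $g$ and all initial segments $A$ of $\pi$}\big\}.
\]
We accept the hypothesis $\mathcal{C}(i\to j)=\psi$ if there are $s>0$ and $\pi\in\hat\Pi$ such that
\begin{align}
|\hat\sigma^2-s|&\le t_g&&\text{for all }g,\label{eq:T0}\\
|\hat\Gamma(g)-s\psi|&\le M\bar e(g)+t_g&&\text{for all }g,\label{eq:T1}\\
|\hat\Gamma^*(g)-s\psi|&\le2d\Lambda\textstyle\sum_k\bar r_k+t_g&&\text{for }g=\hat g^\pi.\label{eq:T2}
\end{align}
The set $C$ of accepted values is a union of at most $d!$ intervals. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, and consider any model in $\PP$.

(i) For every $n\ge2$, with probability at least $1-\alpha$, the set $C$ contains $\mathcal{C}(i\to j)$ and $\hat\Pi$ contains all causal orderings.

(ii) As $n\to\infty$, $\rad(C)\to0$ in probability, and with probability tending to one $\hat\Pi$ contains only causal orderings.

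(iii) Suppose that for each causal ordering $\pi$, the candidate $\hat g^\pi$ has size $O_P(1)$ and errors $\max_ke_k^2=O_P(\delta_n)$. Then
\[
\rad(C)=O_P\big(n^{-1/2}+\delta_n\big).
\]

(iv) Suppose that $\sigma\ge1/K$ and that, for some causal ordering $\pi$, the candidate $\hat g^\pi$ has size at most $K$ and errors $\max_ke_k^2\le\delta$. Assume either that $\hat g^\pi$ is affine, or that it is $K$-smooth and all $\epsilon_k$ have densities in $\DK$. Then for $n\ge n_0$, with probability at least $1-\alpha$ given the training sample,
\[
\rad(C)\le c\,\big(n^{-1/4}+\delta^{1/2}\big),
\]
where $c$ and $n_0$ depend only on $d$, $M$, $K$ and $\alpha$.
\end{theorem}

\begin{remark}
Part (iii) gives the rate $n^{-1/2}$ when the fits have root mean squared error $O_P(n^{-1/4})$. Under its hypotheses this condition determines the length of $C$ but plays no role in coverage. In a linear model, least squares on $n$ training observations gives $\delta_n=1/n$. So at every model of \citet{SFHD21} that satisfies the moment bound, honesty over all of $\PP$ leaves the parametric rate intact. The constants in (iii) depend on the model. Those in (iv) do not, so (iv) allows arbitrarily weak edges.
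\end{remark}

\begin{proof}
Let $\mathcal{E}$ be the event that, for every $g$, all estimates belonging to $g$ have error at most $t_g$. By Markov's inequality, $\mathcal{E}$ fails with probability at most $\sum_g\alpha\nu(g)=\alpha$. We will also use that for $s>0$,
\begin{equation}\label{eq:divide}
|\psi-\theta|\le\big(|s\psi-\sigma^2\theta|+|\theta|\,|s-\sigma^2|\big)/s.
\end{equation}

\emph{Part (i).} On $\mathcal{E}$ we have $\bar r_k\ge r_k$ and $\hat\omega_k^2+t_g\ge\omega_k^2$, so both propositions apply with the estimated bounds. By Proposition~\ref{prop:swap}(a,b), every causal ordering lies in $\hat\Pi$. Take such an ordering, $s=\sigma^2$ and $\psi=\theta$. Then \eqref{eq:T0} holds by the definition of $\mathcal{E}$, \eqref{eq:T1} by \eqref{eq:first}, and \eqref{eq:T2} by Proposition~\ref{prop:swap}(c).

\emph{Part (ii).} Label the variables along a causal ordering and let $\tau>0$. We first find a fixed candidate in this ordering for which the recursion of Proposition~\ref{prop:errors}(a), run with $\bar r_k=r_k=e_k^2$, gives $\Delta_d<\tau$. Better approximations may need larger Lipschitz constants, so we choose the functions in reverse order. Put $\tau_d=\tau$. Given $\tau_k$, use density to choose $g_k$ with $e_k<\tau_k/2$. This fixes $L_k$. By continuity there is then a $\tau_{k-1}>0$ such that $\Delta_{k-1}<\tau_{k-1}$ implies $\Delta_k<\tau_k$. The subsequent choices of $g_{k-1},\dots,g_1$ do not affect $e_k$. Since $\Delta_0=0$, we obtain $\Delta_d<\tau$.

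For this $g$, all estimates are consistent and $t_g\to0$. Hence $\bar e(g)\le\Delta(g)<\tau$ with probability tending to one. By \eqref{eq:first}, \eqref{eq:T0} and \eqref{eq:T1}, all accepted pairs $(s,\psi)$ satisfy $|s-\sigma^2|=O_P(n^{-1/2})$ and $|s\psi-\sigma^2\theta|\le2M\tau+o_P(1)$, uniformly. As $\tau$ is arbitrary, \eqref{eq:divide} shows that $\rad(C)\to0$.

An ordering that is not causal has an initial segment $A$ with $D_A>0$. Take $\tau<D_A/4$. Then $D_A(g)>2\tau$ by Proposition~\ref{prop:swap}(b), and the ordering is rejected with probability tending to one. There are finitely many orderings.

\emph{Part (iii).} By (ii) we need only consider causal orderings $\pi$. For $g=\hat g^\pi$, both $t_g$ and the estimation errors are $O_P(n^{-1/2})$, while $\Lambda=O_P(1)$ and $r_k=e_k^2=O_P(\delta_n)$. Proposition~\ref{prop:swap}(c) and \eqref{eq:T2} give $|s\psi-\sigma^2\theta|=O_P(n^{-1/2}+\delta_n)$, uniformly over accepted pairs. Now apply \eqref{eq:T0} and \eqref{eq:divide}.

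\emph{Part (iv).} For $g=\hat g^\pi$ we have $t_g\le cn^{-1/2}$, and on $\mathcal{E}$ we have $\bar r_k\le\delta+2t_g$. In the $K$-smooth case $\omega_k\le e_k$, so that also $\hat\omega_k^2+t_g\le\delta+2t_g$. The bound of Proposition~\ref{prop:errors}(b) or (c) gives $\bar e(g)\le c(\delta+t_g)^{1/2}$. For $n\ge n_0$, \eqref{eq:T0} implies $|s-\sigma^2|\le2t_g\le\sigma^2/2$. The claim follows from \eqref{eq:first}, \eqref{eq:T1} and \eqref{eq:divide}.
\end{proof}

\section{Higher Dimensions}\label{sec:high}

The constants in Theorem~\ref{thm:main} grow quickly with $d$. For the subclass $\PP_\ND\subset\PP$ of models with Gaussian errors we can find the exact order of the worst-case length. Candidates may now be arbitrary Borel functions, and a single candidate suffices, so no orderings have to be enumerated.

Take any countable list of candidates that is independent of the data, with positive weights $\nu(g)$ that sum to one. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of the empirical distribution. Let $t=\log(12d/\alpha)$ and $u=4\sqrt{t/n}$, and define
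\[
R_g(s)=4\sum_{k=1}^d\big(\|\eta_k\|_n^2-(1-u)s\big)_++\frac{8s}{n}\Big(t+\log\frac1{\nu(g)}\Big).
\]
Let $C_\ND$ be the set of all $\psi$ for which there is an $s>0$ with $|\hat\sigma^2-s|\le us$ and
\begin{equation}\label{eq:gauss}
|\langle\eta_i,X_j\rangle_n-s\psi|\le\|X_j\|_n\sqrt{R_g(s)}+2M\sqrt{s/(\alpha n)}\qquad\text{for all }g.
\end{equation}

\begin{theorem}\label{thm:gauss}
If $u\le1/2$, then $C_\ND$ is honest over $\PP_\ND$. If, in addition, a listed candidate $g$ has a causal ordering and $\max_ke_k^2\le\delta$, then with probability at least $1-2\alpha$,
\[
\rad(C_\ND)\le c_\alpha\,\frac{M}{\sigma}\bigg(\frac{d\delta}{\sigma^2}+d\sqrt{\frac{\log d}{n}}+\frac{\log(1/\nu(g))}{n}\bigg)^{1/2},
\]
where $c_\alpha$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
A $\chi^2_m$ variable falls below $m-2\sqrt{mt}$ with probability at most $e^{-t}$, and it exceeds $m+2\sqrt{mt}+2t$ with probability at most $e^{-t}$ \citep[Lemma 1]{LM00}. Given the values of $f_k(X)$, the sample variance of $X_k$ is $\sigma^2/n$ times a noncentral $\chi^2_{n-1}$ variable, which is stochastically larger than a central one. Outside an event of probability $3de^{-t}=\alpha/4$, all $\|\epsilon_k\|_n^2$ therefore lie in $[(1-u)\sigma^2,(1+u)\sigma^2]$ and all sample variances are at least $(1-u)\sigma^2$. The sample variance of a source $k$ is at most $\|\epsilon_k\|_n^2$, so then $|\hat\sigma^2-\sigma^2|\le u\sigma^2$.

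Next fix $g$ and label the variables along its ordering. Consider the model with $\ND(0,\sigma^2)$ errors whose mechanisms are $g_k$ for $k<i$, $(f_i+g_i)/2$ for $k=i$, and $f_k$ for $k>i$. It is acyclic, with the ordering $\pi_i$ from the proof of Proposition~\ref{prop:errors}(c). By \eqref{eq:mid}, its log-likelihood ratio against the true model is $n/(2\sigma^2)$ times
\[
\tfrac14\|v_i\|_n^2-\sum_{k<i}\big(\|\eta_k\|_n^2-\|\epsilon_k\|_n^2\big)-\tfrac12\big(\|\eta_i\|_n^2-\|\epsilon_i\|_n^2\big).
\]
A likelihood ratio has mean one. As in \citet{BC91} and \citet{WRB20}, Markov's inequality shows that it is at most $e^t/\nu(g)$ for all $g$, outside an event of probability $e^{-t}\le\alpha/4$. Together with the first paragraph this gives $\|v_i\|_n^2\le R_g(\sigma^2)$ for all $g$.

Finally, $\E[\epsilon_i^2X_j^2]\le\sqrt3\,\sigma^2M^2$. By Chebyshev's inequality, $|\langle\epsilon_i,X_j\rangle_n-\sigma^2\theta|\le2M\sigma/\sqrt{\alpha n}$ outside an event of probability $\alpha/2$. Since $\eta_i=\epsilon_i+v_i$, the pair $(s,\psi)=(\sigma^2,\theta)$ satisfies \eqref{eq:gauss} outside the three exceptional events. This proves honesty.

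Outside the same events, every $s$ with $|\hat\sigma^2-s|\le us$ satisfies $(1-u)/(1+u)\le s/\sigma^2\le(1+u)/(1-u)$. Hence
\[
R_g(s)\le4\sum_k\big|\|\eta_k\|_n^2-\|\epsilon_k\|_n^2\big|+16du\sigma^2+\frac{24\sigma^2}{n}\Big(t+\log\frac1{\nu(g)}\Big).
\]
If $g$ has a causal ordering, then $v_k$ is independent of $\epsilon_k$. The $k$th summand then has mean at most $e_k^2+2\sigma e_k/\sqrt n\le2\delta+\sigma^2/n$. With probability at least $1-\alpha$, neither the sum nor $\|X_j\|_n^2$ exceeds $2/\alpha$ times its mean. Comparing \eqref{eq:gauss} at $(s,\psi)$ and at $(\sigma^2,\theta)$ and applying \eqref{eq:divide} gives the bound.
\end{proof}

The first two terms in this bound are necessary, including the logarithm. As in \citet{BKW23}, the lower bound allows the method to know the candidate and its accuracy. Here $n$ counts all observations available to the method.

\begin{theorem}\label{thm:lower}
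Let $d\ge4$, $M=2$, $\alpha\le1/8$ and $\delta\ge0$. For every $n$ there is a linear candidate $g$ with the following property. For every set $C$ that is honest over $\PP_\ND$, there is a model in $\PP_\ND$ with $1/2\le\sigma^2\le1$ in which $g$ has a causal ordering, $\max_ke_k^2\le\delta$, and
\[
\operatorname{diam}(C)\ge c\,\min\bigg\{1,\ \Big(d\delta+d\sqrt{\frac{\log d}{n}}\Big)^{1/2}\bigg\}
\]
with probability at least $1/2$. The constant $c>0$ is universal.
\end{theorem}

\begin{proof}
Let $m=\lfloor(d-2)/2\rfloor$ and $0<\gamma\le1/(2m)$. Choose disjoint sets $A$ and $W$ of $m$ variables each that contain neither $i$ nor $j$. Let $P_0$ be the linear model with standard normal errors in which
\[
X_i=\sqrt\gamma\sum_{k\in A}X_k+\epsilon_i,\qquad X_j=\beta X_i+\epsilon_j,\qquad \beta=\Big(\frac{m\gamma}{1+m\gamma}\Big)^{1/2},
\]
and all other variables equal their errors. Let $g$ consist of these mechanisms, in a topological ordering. For $l\in W$, let $Q_l$ arise from $P_0$ by lowering the variance of the isolated variable $X_l$ to $1-\gamma$. All variances are at most $1+m\gamma\le3/2$, so all fourth moments are below $M^4$.

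Under $Q_l$, order the variables other than $X_l$ and regress each on its predecessors. If all residual variances are at least $1-\gamma$, each residual is distributed as a $\ND(0,1-\gamma)$ error plus an independent Gaussian term $U_k$. Then $Q_l$ has the form \eqref{eq:latent}, with $X_l$ in the role of $X_1$ and with all error variances equal. This applies to the ordering of $g$, which gives the effect $\beta$. It also applies to any ordering that begins with $j,i$, which gives the effect zero. Indeed,
\[
\V[X_j]=1+m\gamma,\qquad \V[X_i\mid X_j]=\big\{(1+m\gamma)^{-1}+\beta^2\big\}^{-1}=1,
\]
and each $X_k$ with $k\in A$ has variance $1/(1+\gamma)\ge1-\gamma$ given all other variables. By \eqref{eq:transfer},
\begin{equation}\label{eq:both}
Q_l^n\big(\operatorname{diam}(C)\ge\beta\big)\ge1-2\alpha\ge3/4,\qquad\text{where }\beta^2\ge2m\gamma/3.
\end{equation}
Put $\gamma_0=\{\log(1+m/4)/n\}^{1/2}$.

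\emph{Case $\delta/2\le\gamma_0$.} Take $\gamma=\min\{1/(2m),\gamma_0\}$. Under $P_0^n$ the likelihood ratios of the $Q_l^n$ are independent, with second moment $(1-\gamma^2)^{-n/2}\le e^{n\gamma^2}$. The average of the $Q_l^n$ thus has chi-square divergence at most $(e^{n\gamma^2}-1)/m\le1/4$ from $P_0^n$, and total variation distance at most $1/4$. So $\operatorname{diam}(C)\ge\beta$ with probability at least $1/2$ under $P_0$, where $g$ is exact.

\emph{Case $\delta/2>\gamma_0$.} Take $\gamma=\min\{1/(2m),\delta/2\}$. Apply Lemma~\ref{lem:mix} to one $Q_l$ in the ordering of $g$, where $\|U_k\|^2=\gamma$, with $\tau\le\min\{\delta/2,1/4\}$. In every model of the mixture, $\sigma^2=1-\gamma$ and $e_k^2\le\delta$. We choose the topological ordering of $g$ to begin with this $l$, so that it is causal in these models. By \eqref{eq:both}, in one of them $\operatorname{diam}(C)\ge\beta$ with probability at least $1/2$.

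In both cases $\beta$ has the asserted order, because $m\ge d/5$.
\end{proof}

For fixed $d\ge4$, Theorem~\ref{thm:lower} shows that the rate in Theorem~\ref{thm:main}(iv) is optimal for affine candidates. It also shows that the convergence in (ii) and the rate in (iii) cannot be made uniform, by any honest method.

\section{Conclusion}\label{sec:conclusion}

Equality of error variances is usually invoked to identify a causal graph. We have shown that it also makes the accuracy of a fitted causal model observable. This yields finite-sample confidence sets for total effects that allow for an unknown graph, unknown functional forms and unknown error distributions at once, and that can still attain the parametric rate. By Section~\ref{sec:rough}, knowledge of the causal ordering would not give such a guarantee if the error variances were unrestricted.

Our results concern attainable rates, and we have not examined numerical performance. The general construction fits a model for every ordering and has conservative constants. The Gaussian construction can be applied directly to the output of any discovery algorithm on held-out data, but we have shown only its worst-case rate. Two questions remain open. One is whether the dependence on $d$ can be made polynomial for smooth nonlinear candidates and arbitrary errors. The other is whether the rate in Theorem~\ref{thm:main}(iv) is also optimal at models with errors in $\DK$.

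\end{document}
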